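# Robust MIMO Transceivers under Unitarily-Invariant Channel Uncertainty: A Sharp Threshold for Channel Diagonalization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the joint design of the precoder and the equalizer of an $L$-stream multi-input multi-output (MIMO) link when both ends know only that the channel error lies in a unitarily-invariant set. Minimizing the worst-case total mean square error (MSE) is a nonconvex matrix problem. For linear transceivers, we prove that channel diagonalization is optimal at every signal-to-noise ratio (SNR), whatever the shape of the set, provided that no error has spectral norm above the $L$th nominal singular value. The design then reduces to a convex problem in $L$ real variables. This threshold is sharp: the statement becomes false if it is multiplied by any constant larger than one. For Schatten $p$-norm balls with $p=1$ or $p\ge2$, and for errors of bounded rank and spectral norm, we remove the restriction on the size and also obtain the optimal decision-feedback transceiver. For an arbitrary unitarily-invariant set, the diagonalizing design is at least as good as the best design for the doubled set. Finally, when each stream of a linear transceiver is judged by its own worst case, we reduce the design to power allocation for all increasing Schur-concave criteria and, above an explicit SNR and below the error threshold, for all increasing Schur-convex criteria.**

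***Index Terms*—Decision feedback, imperfect CSI, majorization, MIMO, minimax, Schatten norm, transceiver design, worst-case robustness.**

## I. INTRODUCTION

Much of MIMO transceiver design rests on one structural fact. With perfect channel state information (CSI), the optimal precoder and equalizer diagonalize the channel, up to a rotation of the data streams, and only a power allocation remains to be found. This holds for Schur-concave and Schur-convex functions of the MSEs [2], and for decision-feedback receivers [3], [4]. It extends to certain stochastic models of imperfect CSI [5]. We ask whether it survives under the deterministic model, where performance must be guaranteed for every error in a given set.

Wang, Bengtsson, Ottersten, and Palomar [1] identified the natural setting for this question. They proved that eigenmode transmission maximizes the worst-case received SNR for every unitarily-invariant convex uncertainty set, and gave waterfilling solutions for the Schatten norms. Their criterion represents the MSE only at low SNR, and their receiver knows the channel exactly. Results for other criteria under spectral-norm uncertainty [6], [7] also assume an informed receiver.

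When the equalizer too must be chosen without knowing the error, the argument of [1] no longer applies. The MSE is not jointly convex in the two filters, so averaging over symmetries need not improve a design. It is also convex in the error that maximizes it, so a saddle point need not exist. Worst-case MSE designs were studied in [8] and [9], for a fixed receiver in [10], and by alternating optimization in [11], where the optimality of channel diagonalization was conjectured for a Frobenius-norm ball. The work closest to ours is [12], which establishes that structure for the linear transceiver and the Frobenius ball; see also [13]. To our knowledge, the joint problem has not been solved for other unitarily-invariant sets.

Let $r$ be the largest spectral norm of an admissible error, and let $\gamma_L$ be the $L$th singular value of the nominal channel. Our results are as follows.

We begin with sets of arbitrary shape. If $r\le\gamma_L$, a channel-diagonalizing linear transceiver minimizes the worst-case total MSE, and it is found from a convex vector problem (Theorem 1). In contrast with the received-SNR problem, unitary invariance alone is not enough. For every $\rho>1$ there is a unitarily-invariant norm ball with $r<\rho\gamma_L$ for which all channel-diagonalizing linear transceivers are strictly suboptimal (Theorem 2).

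We then turn to sets of arbitrary size. For two classes, which contain the nuclear, Frobenius, and spectral norm balls and all Schatten balls with $p\ge2$, the vector problem is exact for both linear and decision-feedback transceivers. For every other unitarily-invariant set, it is exact up to a factor of two in the size of the set (Theorem 3).

Last, we treat criteria built from the worst-case MSEs of the individual streams of a linear transceiver. The Schur-concave part of the theory in [2] holds for every unitarily-invariant set, with explicit effective channel gains. The Schur-convex part holds when $0<r<\gamma_L$ and the SNR exceeds an explicit level (Theorem 4).

Section II states the problem. Sections III, IV, and V contain the three groups of results, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* $\|\cdot\|_*$, $\|\cdot\|_F$, and $\|\cdot\|_2$ are the nuclear, Frobenius, and spectral norms, and $\|\cdot\|$ is the Euclidean norm. Singular values $\sigma_i(\cdot)$ are listed in decreasing order. We write $\mathsf E$ for expectation and $(x)_+=\max(x,0)$.

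## II. PROBLEM STATEMENT

### A. System Model

The received signal is $\mathbf y=(\hat{\mathbf H}-\boldsymbol\Delta)\mathbf F\mathbf s+\mathbf n$. Here $\hat{\mathbf H}\in\mathbb C^{M\times N}$ is the nominal channel, $\boldsymbol\Delta$ is the error, $\mathbf F\in\mathbb C^{N\times L}$ is the precoder, $\mathsf E\,\mathbf s\mathbf s^H=\mathbf I$, and $\mathbf n\sim\mathcal{CN}(\mathbf 0,\sigma_n^2\mathbf I)$ is independent of $\mathbf s$.

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the singular values of $\hat{\mathbf H}$, and assume $\gamma_L>0$. The matrices $\mathbf U_L$ and $\mathbf V_L$ contain the first $L$ left and right singular vectors, and $\boldsymbol\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_L)$.

The receiver forms $\mathbf G\mathbf y-(\mathbf B-\mathbf I)\mathbf s$ with $\mathbf G\in\mathbb C^{L\times M}$. A *linear* transceiver has $\mathbf B=\mathbf I$. In a *decision-feedback* (DF) transceiver, $\mathbf B$ is any upper triangular matrix with unit diagonal, and past decisions are assumed correct, as in [4]. The total MSE is

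$$\Psi(\mathbf F,\mathbf G,\mathbf B;\boldsymbol\Delta)=\|\mathbf B-\mathbf G(\hat{\mathbf H}-\boldsymbol\Delta)\mathbf F\|_F^2+\sigma_n^2\|\mathbf G\|_F^2. \tag{1}$$

For either type of transceiver, the robust design problem is

$$v(\mathcal E)=\inf_{\|\mathbf F\|_F^2\le P,\ \mathbf G,\ \mathbf B}\ \ \max_{\boldsymbol\Delta\in\mathcal E}\ \Psi(\mathbf F,\mathbf G,\mathbf B;\boldsymbol\Delta). \tag{2}$$

We put $c=\sigma_n^2/P>0$. A transceiver is *channel-diagonalizing* if

$$\mathbf F=\mathbf V_L\mathbf D_f\boldsymbol\Omega_2,\qquad \mathbf G=\boldsymbol\Omega_1^H\mathbf D_g\mathbf U_L^H \tag{3}$$

with $\mathbf D_f,\mathbf D_g$ diagonal and $\boldsymbol\Omega_1,\boldsymbol\Omega_2$ unitary.

### B. Channel Uncertainty Models

*1) General Unitarily-Invariant Sets:* Throughout, $\mathcal E$ is nonempty, compact, and invariant under left and right multiplication by unitary matrices. Its *radius* is $r=\max_{\boldsymbol\Delta\in\mathcal E}\|\boldsymbol\Delta\|_2$.

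Every MSE is convex in $\boldsymbol\Delta$, so we may and do replace $\mathcal E$ by its convex hull. A square contraction is an average of unitary matrices. Hence $\mathcal E$ is also closed under multiplication by contractions. Define

$$\mathcal D=\{\boldsymbol\delta\in\mathbb R_+^L:\ \mathbf U_L\operatorname{diag}(\boldsymbol\delta)\mathbf V_L^H\in\mathcal E\}.$$

This set is compact, convex, permutation invariant, and closed under decreasing any coordinate toward zero. Let $\mathcal E_L$ be the set of $L\times L$ matrices whose vector of singular values lies in $\mathcal D$. If $\mathbf U$ and $\mathbf V$ have $L$ orthonormal columns, then $\mathbf U^H\mathcal E\mathbf V=\mathcal E_L$ and $\mathbf U\mathcal E_L\mathbf V^H\subseteq\mathcal E$.

*2) Quadratically Convex Sets:* These are the sets for which $\{(\delta_1^2,\dots,\delta_L^2):\boldsymbol\delta\in\mathcal D\}$ is convex. They include the Schatten $p$-norm balls with $2\le p\le\infty$ and their intersections.

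*3) Low-Rank Sets:* For an integer $k\ge1$, let $\mathcal E=\{\boldsymbol\Delta:\|\boldsymbol\Delta\|_2\le\varepsilon,\ \|\boldsymbol\Delta\|_*\le k\varepsilon\}$. This is the convex hull of the errors with rank at most $k$ and spectral norm at most $\varepsilon$. The case $k=1$ is the nuclear norm ball.

## III. ROBUST TRANSCEIVER FOR GENERAL UNITARILY-INVARIANT SETS

### A. A Convex Vector Problem

For $\mathbf b,\mathbf t,\boldsymbol\delta\in\mathbb R_+^L$, define

$$\psi(\mathbf b,\mathbf t;\boldsymbol\delta)=\sum_{i=1}^L(b_i-t_i\gamma_i+t_i\delta_i)^2+c\Big(\sum_{i=1}^Lt_i\Big)^2 .$$

Let $\mathcal B=\{\mathbf 1\}$ in the linear case and $\mathcal B=\{\mathbf b>\mathbf 0:\prod_ib_i\ge1\}$ in the DF case. Consider

$$w(\mathcal E)=\min_{\mathbf b\in\mathcal B,\ \ 0\le t_i\gamma_i\le b_i}\ \ \max_{\boldsymbol\delta\in\mathcal D}\ \psi(\mathbf b,\mathbf t;\boldsymbol\delta). \tag{4}$$

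The objective is convex and coercive, and the feasible set is closed and convex. By homogeneity, some minimizer has $\prod_ib_i=1$.

Given a feasible point with $\prod_ib_i=1$, put $\mathbf T=\operatorname{diag}(\mathbf t)$ and use (3) with

$$\mathbf D_f=\sqrt{P/\operatorname{Tr}\mathbf T}\ \mathbf T^{1/2},\qquad \mathbf D_g=\sqrt{\operatorname{Tr}\mathbf T/P}\ \mathbf T^{1/2}. \tag{5}$$

Both matrices are taken to be zero if $\mathbf t=\mathbf 0$. In the linear case, take $\boldsymbol\Omega_1=\boldsymbol\Omega_2=\mathbf I$. In the DF case, use the geometric mean decomposition [3]. Since $\prod_ib_i=1$, it gives $\operatorname{diag}(\mathbf b)=\boldsymbol\Omega_1\mathbf B\boldsymbol\Omega_2^H$ with $\mathbf B$ upper triangular with unit diagonal.

***Proposition 1:*** *The worst-case MSE of the transceiver (5) equals $\max_{\boldsymbol\delta\in\mathcal D}\psi(\mathbf b,\mathbf t;\boldsymbol\delta)$. It is attained at $\boldsymbol\Delta=\mathbf U_L\operatorname{diag}(\boldsymbol\delta)\mathbf V_L^H$ for a maximizing $\boldsymbol\delta$. In particular, $v(\mathcal E)\le w(\mathcal E)$. In the linear case, no channel-diagonalizing transceiver has worst-case MSE below $w(\mathcal E)$.*

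*Proof:* See Appendix A. ∎

### B. Optimality of Channel Diagonalization

***Theorem 1:*** *Consider linear transceivers, and let $\mathcal E$ be any unitarily-invariant set with $r\le\gamma_L$. Then $v(\mathcal E)=w(\mathcal E)$, and the transceiver (5) built from a solution of (4) is globally optimal.*

*Moreover, for every linear transceiver there is a single transceiver of the form (5) whose worst-case MSE is no larger for all such sets $\mathcal E$ simultaneously.*

The proof uses two lemmas. The first reduces the problem to $L$ dimensions and assigns a gain $\tau_i$ to each eigenmode.

***Lemma 1:*** *For every feasible $(\mathbf F,\mathbf G,\mathbf B)$ there are $L\times L$ matrices $\mathbf F_0,\mathbf G_0$, not depending on $\mathcal E$, such that*

$$\max_{\boldsymbol\Delta\in\mathcal E}\Psi\ \ge\ \max_{\mathbf K\in\mathcal E_L}\|\mathbf B-\mathbf G_0(\boldsymbol\Gamma-\mathbf K)\mathbf F_0\|_F^2+c\Big(\sum_i\tau_i\Big)^2. \tag{6}$$

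*Here $\tau_i=\|\mathbf g_i\|\,\|\mathbf f_i\|$, where $\mathbf g_i$ is the $i$th column of $\mathbf G_0$ and $\mathbf f_i^H$ is the $i$th row of $\mathbf F_0$.*

*Proof:* Choose $\mathbf U$ and $\mathbf V$ with $L$ orthonormal columns whose ranges contain those of $\mathbf G^H$ and $\mathbf F$. Rotate them so that $\mathbf U^H\hat{\mathbf H}\mathbf V$ is diagonal with nonnegative decreasing entries. Compression does not increase singular values, so this matrix equals $\boldsymbol\Gamma\mathbf C$ for a diagonal contraction $\mathbf C$.

Put $\mathbf G_0=\mathbf G\mathbf U$ and $\mathbf F_0=\mathbf C\mathbf V^H\mathbf F$. For $\mathbf K\in\mathcal E_L$, the error $\boldsymbol\Delta=\mathbf U\mathbf K\mathbf C\mathbf V^H$ lies in $\mathcal E$, and $\mathbf G(\hat{\mathbf H}-\boldsymbol\Delta)\mathbf F=\mathbf G_0(\boldsymbol\Gamma-\mathbf K)\mathbf F_0$. By the Cauchy–Schwarz inequality, $\sum_i\tau_i\le\|\mathbf G_0\|_F\|\mathbf F_0\|_F\le\sqrt P\,\|\mathbf G\|_F$. ∎

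The second lemma replaces the convexity that (2) lacks. We use Mirsky's inequality [15]: in every unitarily-invariant norm, the distance between two matrices is at least the distance between their diagonal matrices of ordered singular values.

***Lemma 2:*** *Let $\mathbf X=\mathbf G_0\operatorname{diag}(\mathbf h)\mathbf F_0$ with $\mathbf h\ge\mathbf 0$. For every convex nonincreasing $\varphi:\mathbb R\to\mathbb R$,*

$$\sum_i\varphi(\sigma_i(\mathbf X))\ge\sum_i\varphi(\tau_ih_i).$$

*Proof:* We have $\mathbf X=\sum_ih_i\mathbf g_i\mathbf f_i^H$, and the $i$th term has nuclear norm $\tau_ih_i$. Deleting the $k$ smallest terms leaves a matrix of rank at most $L-k$. By Mirsky's inequality in the nuclear norm, the sum of the $k$ smallest singular values of $\mathbf X$ is at most the sum of the $k$ smallest numbers $\tau_ih_i$. This holds for every $k$. The assertion is the standard characterization of this weak majorization relation [16, Ch. 4]. ∎

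*Proof of Theorem 1:* Take any linear transceiver and apply Lemma 1. Define

$$t_i=\min(\tau_i,1/\gamma_i),\qquad J=\{i:\tau_i\gamma_i>1\}.$$

Then $(\mathbf 1,\mathbf t)$ is feasible for (4) and does not depend on $\mathcal E$.

Fix $\boldsymbol\delta\in\mathcal D$. Let $\mathbf K=\operatorname{diag}(s_i\delta_i)\in\mathcal E_L$, where $s_i=1$ for $i\notin J$, and the $s_i$ with $i\in J$ are independent uniform signs. The mean of $\boldsymbol\Gamma-\mathbf K$ is $\operatorname{diag}(\mathbf h)$, with $h_i=\gamma_i$ on $J$ and $h_i=\gamma_i-\delta_i$ elsewhere. Since $\delta_i\le r\le\gamma_L$, we have $\mathbf h\ge\mathbf 0$. With $\mathbf X$ as in Lemma 2,

$$\mathsf E\|\mathbf I-\mathbf G_0(\boldsymbol\Gamma-\mathbf K)\mathbf F_0\|_F^2=\|\mathbf I-\mathbf X\|_F^2+\sum_{i\in J}\tau_i^2\delta_i^2.$$

Mirsky's inequality and Lemma 2 with $\varphi(x)=(1-x)_+^2$ give

$$\|\mathbf I-\mathbf X\|_F^2\ge\sum_i(1-\sigma_i(\mathbf X))_+^2\ge\sum_{i\notin J}(1-t_i\gamma_i+t_i\delta_i)^2 .$$

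For $i\in J$ we have $t_i\gamma_i=1$, so $\tau_i^2\delta_i^2\ge(1-t_i\gamma_i+t_i\delta_i)^2$. Also $\sum_i\tau_i\ge\sum_it_i$.

By (6), the worst-case MSE of the given transceiver is therefore at least $\psi(\mathbf 1,\mathbf t;\boldsymbol\delta)$. Maximize over $\boldsymbol\delta$ and apply Proposition 1. ∎

Averaging over sign matrices is also the main device in [1] and [14], where it is combined with convexity or concavity to diagonalize a matrix variable. Here it only builds a random error, and only on the modes whose gain exceeds the zero-forcing value $1/\gamma_i$.

### C. Sharpness of the Threshold

***Theorem 2:*** *For every $\rho>1$ there exist $L=M=N$, a nominal channel, an SNR, and a ball $\mathcal E$ of a unitarily-invariant norm with $r<\rho\gamma_L$, such that $v(\mathcal E)<w(\mathcal E)$ for linear transceivers. For this instance, every channel-diagonalizing linear transceiver is strictly suboptimal.*

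*Proof:* See Appendix B. ∎

In the example, one admissible error reverses the signs of the two weakest modes at once. The better transceiver rotates the precoder and the equalizer in opposite directions within those two modes.

## IV. ROBUST TRANSCEIVER FOR UNCERTAINTY SETS OF ARBITRARY SIZE

### A. Linear and Decision-Feedback Transceivers

By Theorem 2, an exact result for large sets must use their shape. The following theorem covers the commonly used norms and bounds the loss for all other sets.

***Theorem 3:*** *The following hold for both linear and DF transceivers, with no restriction on $r$.*

1. *If $\mathcal E$ is quadratically convex or is a low-rank set, then $v(\mathcal E)=w(\mathcal E)$, and the transceiver (5) built from a solution of (4) is globally optimal. This includes every Schatten $p$-norm ball with $p=1$ or $2\le p\le\infty$.*
2. *For every unitarily-invariant $\mathcal E$, we have $v(\mathcal E)\le w(\mathcal E)\le v(2\mathcal E)$.*

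*Proof:* See Appendix C. ∎

A least favorable distribution for (4) may correlate the errors on different modes, and a nondiagonal transceiver can exploit this correlation. The proof replaces that distribution by a random matrix that is at least as harmful as uncorrelated errors would be. For low-rank sets, this matrix is generally not diagonal, and it depends on the transceiver.

For the sets in part 1, the objective of (4) is easy to evaluate. Put $a_i=b_i-t_i\gamma_i\ge0$. For a quadratically convex set, the inner problem is a concave maximization in the variables $\delta_i^2$. For a low-rank set, one selects the $\min(k,L)$ largest of the numbers $2\varepsilon a_it_i+\varepsilon^2t_i^2$.

### B. Waterfilling Solution and Limiting Cases

***Corollary 1:*** *Let $\mathcal E=\{\boldsymbol\Delta:\|\boldsymbol\Delta\|_2\le\varepsilon\}$ and $h_i=\gamma_i-\varepsilon$. An optimal linear transceiver is given by (5) with*

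$$t_i=\begin{cases}\min\{1/\gamma_i,\ (h_i-\omega)/h_i^2\},&h_i>\omega,\\ 0,&h_i\le\omega,\end{cases}$$

*where $\omega\ge0$ is the unique solution of $\omega=c\sum_it_i$.*

*Proof:* The inner maximum in (4) is attained at $\boldsymbol\delta=\varepsilon\mathbf 1$. The optimality conditions say that $t_i$ minimizes $(1-th_i)^2+2\omega t$ on $[0,1/\gamma_i]$, with $\omega=c\sum_it_i$. The displayed minimizers are continuous and nonincreasing in $\omega$, so the equation has exactly one root. Now apply Theorem 3. ∎

Thus one waterfills on the degraded channel and caps each gain at its nominal zero-forcing value. Nominal zero forcing is exactly optimal as soon as $c\sum_i\gamma_i^{-1}\le\varepsilon(1-\varepsilon/\gamma_L)$.

For a general set with $r\le\gamma_L$, each term of the first sum in $\psi$ is nonincreasing in $t_i$ on the feasible set. The optimal linear MSE therefore has the floor

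$$\lim_{c\to0}v(\mathcal E)=\max_{\boldsymbol\delta\in\mathcal D}\sum_i\delta_i^2/\gamma_i^2 .$$

At low SNR, substituting $\mathbf t=\mathbf x/c$ in the linear case of (4) and using the minimax theorem gives

$$w(\mathcal E)=L-\frac{P}{\sigma_n^2}\min_{\boldsymbol\delta\in\mathcal D}\max_i(\gamma_i-\delta_i)_+^2+O(c^{-2}).$$

For $L=\min(M,N)$, the first-order term is the optimal worst-case received SNR of [1].

## V. ROBUST TRANSCEIVER FOR CRITERIA BASED ON INDIVIDUAL STREAMS

Consider a linear transceiver in which each stream needs its own guarantee. Let $\mathbf q_j^H$ be the $j$th row of $\mathbf G$, and let $\mathbf e_j$ be the $j$th unit vector. The worst-case MSE of stream $j$ is

$$\xi_j=\max_{\boldsymbol\Delta\in\mathcal E}\|\mathbf e_j-\mathbf F^H(\hat{\mathbf H}-\boldsymbol\Delta)^H\mathbf q_j\|^2+\sigma_n^2\|\mathbf q_j\|^2.$$

We minimize $f(\xi_1,\dots,\xi_L)$, where $f$ is nondecreasing in each argument. For a peak power $s>0$, define the effective gains

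$$k_i(s)=\begin{cases}0,&\gamma_i\le r,\\[2pt] (\gamma_i-r)^2/\sigma_n^2,&\gamma_i>r\ \text{ and }\ sr(\gamma_i-r)\le\sigma_n^2,\\[2pt] \dfrac{\gamma_i^2}{\sigma_n^2+sr^2}-\dfrac1s,&\text{otherwise.}\end{cases} \tag{7}$$

Let $\mathcal P$ be the set of pairs $(s,\mathbf p)$ with $s\ge P/L$, $0\le p_i\le s$, and $\sum_{i=1}^Lp_i\le P$. Put $z_i=1/(1+p_ik_i(s))$ and $\bar z=\frac1L\sum_iz_i$.

***Theorem 4:*** *Let $\mathcal E$ be any unitarily-invariant set.*

1. *If $f$ is Schur-concave, its infimum over linear transceivers equals $\inf_{\mathcal P}f(z_1,\dots,z_L)$. Precoders of the form $\mathbf V_L\operatorname{diag}(\mathbf p)^{1/2}$ suffice.*
2. *Suppose that $Pr(\gamma_L-r)\ge L\sigma_n^2$. Then precoders $\mathbf V_L\operatorname{diag}(\mathbf p)^{1/2}\boldsymbol\Omega$ with $\boldsymbol\Omega$ unitary suffice for every nondecreasing $f$. If $f$ is Schur-convex, $\boldsymbol\Omega$ can be the unitary Fourier matrix, and the infimum equals $\inf_{\mathcal P}f(\bar z,\dots,\bar z)$.*

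*Proof:* See Appendix D. ∎

For fixed $s$, these are the perfect-CSI power allocation problems of [2] with the gains (7) and a peak constraint. Robustness adds only a search over the scalar $s$.

## VI. CONCLUSION

For the worst-case total MSE of a linear transceiver, channel diagonalization is optimal for every unitarily-invariant set of radius at most $\gamma_L$, and this threshold cannot be increased by any constant factor. For the nuclear norm, the Schatten norms with $p\ge2$, and low-rank errors, diagonalization is optimal at every radius, also with decision feedback. In all these cases, the joint design is a convex vector problem.

Three cases are not settled exactly here: Schatten balls with $1<p<2$ and $r>\gamma_L$, DF transceivers outside the classes of Theorem 3, and Schur-convex criteria when the condition of Theorem 4 fails. For the first two, the factor-of-two guarantee of Theorem 3 applies.

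## APPENDIX

### A. Proof of Proposition 1

Put $a_i=b_i-t_i\gamma_i\ge0$. For $\boldsymbol\Delta\in\mathcal E$, take a singular value decomposition $\mathbf K=\mathbf U_L^H\boldsymbol\Delta\mathbf V_L=\sum_l\delta_l\mathbf u_l\mathbf v_l^H$, so that $\boldsymbol\delta\in\mathcal D$. The noise term of (1) equals $c(\sum_it_i)^2$. The other term is

$$\|\operatorname{diag}(\mathbf a)+\mathbf T^{1/2}\mathbf K\mathbf T^{1/2}\|_F^2=\sum_ia_i^2+2\sum_ia_it_i\operatorname{Re}K_{ii}+\sum_{i,j}t_it_j|K_{ij}|^2 .$$

The matrix $W_{il}=(|[\mathbf u_l]_i|^2+|[\mathbf v_l]_i|^2)/2$ is doubly stochastic, and $\operatorname{Re}K_{ii}\le\sum_lW_{il}\delta_l$. Since $t_it_j\le(t_i^2+t_j^2)/2$,

$$\sum_{i,j}t_it_j|K_{ij}|^2\le\sum_i\frac{t_i^2}{2}\,[\mathbf K\mathbf K^H+\mathbf K^H\mathbf K]_{ii}=\sum_{i,l}W_{il}t_i^2\delta_l^2 .$$

The term is therefore at most $\sum_{i,l}W_{il}(a_i+t_i\delta_l)^2$. By Birkhoff's theorem, $\mathbf W$ is an average of permutation matrices. As $\mathcal D$ is permutation invariant, $\Psi\le\max_{\mathcal D}\psi$. A diagonal $\mathbf K$ attains this bound.

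Now take a linear transceiver of the form (3) and a complex diagonal $\mathbf K$. With $\boldsymbol\Omega=\boldsymbol\Omega_1\boldsymbol\Omega_2^H$, the first term of (1) is $\|\boldsymbol\Omega-\mathbf D_g(\boldsymbol\Gamma-\mathbf K)\mathbf D_f\|_F^2$. Project each row onto the corresponding row of $\boldsymbol\Omega$, which is a unit vector. This bounds the term below by $\sum_i|1-x_i(\gamma_i-K_{ii})|^2$, where $x_i=\bar\Omega_{ii}[\mathbf D_g\mathbf D_f]_{ii}$.

Given $\boldsymbol\delta\in\mathcal D$, choose $|K_{ii}|=\delta_i$ with the worst phases. With $t_i=\min(|x_i|,1/\gamma_i)$, the bound becomes

$$\sum_i(|1-x_i\gamma_i|+|x_i|\delta_i)^2\ge\sum_i(1-t_i\gamma_i+t_i\delta_i)^2 .$$

Also $\sum_it_i\le\|\mathbf D_g\|_F\|\mathbf D_f\|_F\le\sqrt P\,\|\mathbf G\|_F$. Hence the worst-case MSE is at least $w(\mathcal E)$.

### B. Proof of Theorem 2

We first construct a $2\times2$ transceiver that beats all diagonal ones on the average of two scenarios: no error, and the worst error of spectral norm one. We then add strong modes, which turn this average into a worst case.

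*Step 1: Diagonal designs.* Let $0<\phi_2<\phi_1<\pi/4$, and put

$$h_i=\tfrac12(1+\tan\phi_i),\qquad t_i=\sin2\phi_i,\qquad \mathbf H_0=\operatorname{diag}(h_1,h_2),\qquad\mathbf T=\operatorname{diag}(t_1,t_2).$$

For $j\in\{0,1\}$, let

$$m_i^{(j)}=t_i(h_i-j)=\sin^2\phi_i+(-1)^j\sin\phi_i\cos\phi_i .$$

Then $m_i^{(1)}<0<m_i^{(0)}<1$. The quadratic $\frac12\sum_j(1-t(h_i-j))^2$ is minimized over real $t$ at $t_i$, with value $\cos^2\phi_i$. Set $v_0=\cos^2\phi_1+\cos^2\phi_2$.

*Step 2: A nondiagonal design.* Write $s=\phi_1+\phi_2$, $d=\phi_1-\phi_2$, and

$$\zeta=m_1^{(1)}-m_2^{(1)}=(\sin s-\cos s)\sin d .$$

For small $\theta$, let $\alpha=(1-\zeta)\theta$, $\beta=-(1+\zeta)\theta$, and

$$\mathbf G=\begin{bmatrix}\cos\alpha&-\sin\beta\\ \sin\alpha&\cos\beta\end{bmatrix}\mathbf T^{1/2},\qquad \mathbf F=\mathbf T^{1/2}\begin{bmatrix}\cos\alpha&-\sin\alpha\\ \sin\beta&\cos\beta\end{bmatrix}.$$

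For $\mathbf Y_j=\mathbf I-\mathbf G(\mathbf H_0-j\mathbf I)\mathbf F$, direct expansion gives

$$\|\mathbf Y_j\|_F^2=\sum_i(1-m_i^{(j)})^2+4m_1^{(j)}\sin^2\alpha+4m_2^{(j)}\sin^2\beta-2m_1^{(j)}m_2^{(j)}\sin^2(\alpha-\beta).$$

The averages over $j$ of $m_1^{(j)}+m_2^{(j)}$, $m_1^{(j)}-m_2^{(j)}$, and $2m_1^{(j)}m_2^{(j)}$ are $1-\cos s\cos d$, $\sin s\sin d$, and $(\cos d-\cos s)\cos d$, respectively. Therefore

$$\tfrac12\big(\|\mathbf Y_0\|_F^2+\|\mathbf Y_1\|_F^2\big)=v_0+4A\theta^2+O(\theta^4), \tag{8}$$

where

$$\begin{aligned}A&=\sin^2d-2\zeta\sin s\sin d+\zeta^2(1-\cos s\cos d)\\&=\sin^2d\,\cos s\,\big[\,2\cos s-(\sin s-\cos s)^2\cos d\,\big].\end{aligned}$$

As $\phi_1,\phi_2\to\pi/4$, the bracket tends to $-1$ and $h_2\to1$. Fix the two angles so that $A<0$ and $\rho h_2>1$.

*Step 3: The worst error of norm one.* Put

$$J_0=\|\mathbf Y_0\|_F^2,\qquad J_1=\max_{\|\mathbf K\|_2\le1}\|\mathbf I-\mathbf G(\mathbf H_0-\mathbf K)\mathbf F\|_F^2 .$$

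By convexity, the maximum is attained at a unitary matrix $\mathbf K=\mathbf I+\mathbf W$. Its value there is

$$\|\mathbf Y_1\|_F^2+2\operatorname{Re}\operatorname{Tr}(\mathbf Z^H\mathbf W)+\|\mathbf G\mathbf W\mathbf F\|_F^2,\qquad \mathbf Z=\mathbf G^H\mathbf Y_1\mathbf F^H .$$

The matrix $\mathbf Z$ is real, and the choice of $\alpha$ and $\beta$ gives

$$Z_{12}=-Z_{21}=\sqrt{t_1t_2}\,\big[\sin(\alpha+\beta)+\zeta\sin(\alpha-\beta)\big]=O(\theta^3).$$

Unitarity implies $2\operatorname{Re}W_{ii}=-[\mathbf W\mathbf W^H]_{ii}=-[\mathbf W^H\mathbf W]_{ii}$. The diagonal of $\mathbf Z$ and the last term thus contribute the quadratic form

$$\|\mathbf G\mathbf W\mathbf F\|_F^2-\sum_{i,l}\tfrac12(Z_{ii}+Z_{ll})|W_{il}|^2 .$$

At $\theta=0$, the first term is $\sum_{i,l}t_it_l|W_{il}|^2$, and $Z_{ii}=t_i(1-m_i^{(0)})+t_i^2>t_i^2$. So the form is negative definite, uniformly for small $\theta$. Completing the square gives $J_1=\|\mathbf Y_1\|_F^2+O(\theta^6)$.

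At $\theta=0$ we have $J_1>J_0$. By (8), we can therefore fix a small $\theta\ne0$ such that

$$\tfrac12(J_0+J_1)<v_0,\qquad \kappa:=J_1-J_0>0. \tag{9}$$

*Step 4: Adding strong modes.* For a large integer $n$, put $L=n+2$, $\eta=n^{-1/4}$, and $\lambda=n^{1/4}\kappa^{-1/2}$. Then $n\eta^2/\lambda^2=\kappa$. Let $\hat{\mathbf H}=\operatorname{diag}(\lambda\mathbf I_n,\mathbf H_0)$, and let $\mathcal E$ be the convex hull of

$$\mathcal E'=\{\boldsymbol\Delta:\|\boldsymbol\Delta\|_2\le\eta\}\quad\text{and}\quad\mathcal E''=\{\boldsymbol\Delta:\|\boldsymbol\Delta\|_2\le1,\ \operatorname{rank}\boldsymbol\Delta\le2\}.$$

This is the ball of a unitarily-invariant norm, and $r=1<\rho h_2=\rho\gamma_L$.

Both $(\eta,\dots,\eta,0,0)$ and $(0,\dots,0,1,1)$ belong to $\mathcal D$. Under the first, each strong mode contributes at least $\eta^2/\lambda^2$ to $\psi$, because its gain is at most $1/\lambda$. Averaging over the two vectors and using Step 1 gives, at every SNR,

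$$w(\mathcal E)\ge v_0+\kappa/2. \tag{10}$$

Now use the precoder $\operatorname{diag}(\lambda^{-1/2}\mathbf I_n,\mathbf F)$ and the equalizer $\operatorname{diag}(\lambda^{-1/2}\mathbf I_n,\mathbf G)$, and let $P$ be the power of this precoder. The first term of (1) is

$$\lambda^{-2}\|\boldsymbol\Delta_{11}\|_F^2+\lambda^{-1}\big(\|\boldsymbol\Delta_{12}\mathbf F\|_F^2+\|\mathbf G\boldsymbol\Delta_{21}\|_F^2\big)+\|\mathbf I-\mathbf G(\mathbf H_0-\boldsymbol\Delta_{22})\mathbf F\|_F^2 .$$

The middle term is $O(1/\lambda)$, since the off-diagonal blocks are contractions of rank at most two. As $n\to\infty$, the total is at most $\kappa+J_0+o(1)=J_1+o(1)$ on $\mathcal E'$, and at most $J_1+o(1)$ on $\mathcal E''$. By convexity, the same bound holds on $\mathcal E$.

By (9), $J_1=\frac12(J_0+J_1+\kappa)<v_0+\kappa/2$. Choose $n$ large, and then $\sigma_n$ small. Comparison with (10) gives $v(\mathcal E)<w(\mathcal E)$. The last assertion of the theorem follows from Proposition 1.

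### C. Proof of Theorem 3

For a probability distribution $\pi$ on $\mathcal D$, write $\mu_i=\mathsf E_\pi\delta_i$, $\nu_i=\mathsf E_\pi\delta_i^2$, and $\mathbf D_\mu=\operatorname{diag}(\boldsymbol\mu)$.

We say that a unitarily-invariant set $\tilde{\mathcal E}$ *decouples* $\mathcal E$ if, for every $\pi$ and all $L\times L$ matrices $\mathbf R,\mathbf S\succeq\mathbf 0$, there is a random $\mathbf K\in\tilde{\mathcal E}_L$ with $\mathsf E\,\mathbf K=\mathbf D_\mu$ and

$$\mathsf E\operatorname{Tr}(\mathbf R\mathbf K\mathbf S\mathbf K^H)\ge\operatorname{Tr}(\mathbf R\mathbf D_\mu\mathbf S\mathbf D_\mu)+\sum_i(\nu_i-\mu_i^2)R_{ii}S_{ii}. \tag{11}$$

Theorem 3 follows from Proposition 1 and the next two lemmas.

***Lemma 3:*** *If $\tilde{\mathcal E}$ decouples $\mathcal E$, then $v(\tilde{\mathcal E})\ge w(\mathcal E)$ for both linear and DF transceivers.*

*Proof:* Write $w=w(\mathcal E)$.

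*Step 1: A least favorable distribution.* The function $\mathsf E_\pi\psi$ is convex in $(\mathbf b,\mathbf t)$ and affine in $(\boldsymbol\mu,\boldsymbol\nu)$, which ranges over a compact convex set. By the minimax theorem, there is a $\pi$ such that $\mathsf E_\pi\psi\ge w$ on the feasible set of (4).

We next replace the constraint $\mathbf b\in\mathcal B$ by a convex nonincreasing penalty $\Phi$. In the linear case, let $\Phi(b)=0$ for $b\ge1$. In the DF case, let $\Phi(b)=-(2w/L)\log b$ for $b>0$. In both cases, let $\Phi=+\infty$ elsewhere. Then

$$\mathsf E_\pi\psi(\mathbf b,\mathbf t;\boldsymbol\delta)+\sum_i\Phi(b_i)\ge w\qquad\text{whenever }0\le t_i\gamma_i\le b_i\text{ for all }i. \tag{12}$$

In the linear case, this holds because dividing $(b_i,t_i)$ by $b_i\ge1$ does not increase $\psi$. In the DF case, put $\beta=(\prod_ib_i)^{1/L}$. By homogeneity, the left side is at least $w(\beta^2-2\log\beta)\ge w$.

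Every admissible $\mathbf B$ satisfies $\sum_i\Phi(\sigma_i(\mathbf B))=0$. The function

$$\varphi(m)=\min_b\,[(b-m)^2+\Phi(b)]$$

is convex and nonincreasing, and Mirsky's inequality gives

$$\|\mathbf B-\mathbf X\|_F^2\ge\sum_i\varphi(\sigma_i(\mathbf X))\qquad\text{for all }\mathbf X. \tag{13}$$

*Step 2: A random error.* Fix a transceiver, and let $J$ be its worst-case MSE over $\tilde{\mathcal E}$. Apply Lemma 1, and put $\mathbf R=\mathbf G_0^H\mathbf G_0$ and $\mathbf S=\mathbf F_0\mathbf F_0^H$. Then $R_{ii}S_{ii}=\tau_i^2$.

Choose any $x_i\in[0,\min(\mu_i,\gamma_i)]$. Let $\boldsymbol\Theta$ be a diagonal matrix of independent signs with means $\theta_i=x_i/\mu_i$, where $0/0=0$. Then

$$\mathbf R':=\mathsf E\,\boldsymbol\Theta\mathbf R\boldsymbol\Theta=\operatorname{diag}(\boldsymbol\theta)\,\mathbf R\operatorname{diag}(\boldsymbol\theta)+\operatorname{diag}\big((1-\theta_i^2)R_{ii}\big).$$

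Take $\mathbf K$ from (11) for the pair $(\mathbf R',\mathbf S)$, independently of $\boldsymbol\Theta$. The matrix $\boldsymbol\Theta\mathbf K$ lies in $\tilde{\mathcal E}_L$, has mean $\operatorname{diag}(\mathbf x)$, and satisfies

$$\mathsf E\|\mathbf G_0\boldsymbol\Theta\mathbf K\mathbf F_0\|_F^2\ge\|\mathbf G_0\operatorname{diag}(\mathbf x)\mathbf F_0\|_F^2+\sum_i\tau_i^2(\nu_i-x_i^2).$$

Insert $\boldsymbol\Theta\mathbf K$ in (6), take expectations, and separate the mean from the variance. By (13) and Lemma 2 with $h_i=\gamma_i-x_i\ge0$,

$$J\ge\sum_i\Big[\varphi\big(\tau_i(\gamma_i-x_i)\big)+\tau_i^2(\nu_i-x_i^2)\Big]+c\Big(\sum_i\tau_i\Big)^2. \tag{14}$$

*Step 3: One mode at a time.* We maximize each bracket in (14) over $x_i$, and drop the index. The bracket equals

$$\min_b\,\big[(b-\tau\gamma)^2+2(b-\tau\gamma)\tau x+\tau^2\nu+\Phi(b)\big].$$

The expression inside is affine in $x$, and convex and coercive in $b$. So the maximum and minimum can be exchanged. For some $b$ with $\Phi(b)<\infty$, the maximal bracket equals

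$$(b-\tau\gamma)^2+2(b-\tau\gamma)_+\,\tau\min(\mu,\gamma)+\tau^2\nu+\Phi(b).$$

This is at least $\mathsf E_\pi(b-t\gamma+t\delta)^2+\Phi(b)$ for some $t\in[0,\min(\tau,b/\gamma)]$:

- If $b<\tau\gamma$, take $t=b/\gamma$. The expectation is $t^2\nu\le\tau^2\nu$.
- If $b\ge\tau\gamma$ and $\mu\le\gamma$, take $t=\tau$. Equality holds.
- If $b\ge\tau\gamma$ and $\mu>\gamma$, take $t=0$. The bracket is $b^2+\tau^2(\nu-\gamma^2)+\Phi(b)\ge b^2+\Phi(b)$.

Summing over the modes and using (12) yields $J\ge w$. ∎

***Lemma 4:*** *The set $2\mathcal E$ decouples every unitarily-invariant $\mathcal E$. Quadratically convex sets and low-rank sets decouple themselves.*

*Proof:* A diagonal $\mathbf K$ satisfies (11) if its entries are uncorrelated, with means $\mu_i$ and second moments at least $\nu_i$.

For the first claim, draw $\boldsymbol\delta$ from $\pi$ and put $K_{ii}=\pm\max(\delta_i,\mu_i)$. Given $\boldsymbol\delta$, choose the signs independently so that $K_{ii}$ has conditional mean $\mu_i$. The vector of magnitudes is at most $\boldsymbol\delta+\boldsymbol\mu\in2\mathcal D$.

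For a quadratically convex set, $(\sqrt{\nu_1},\dots,\sqrt{\nu_L})\in\mathcal D$. Take independent entries $K_{ii}=\pm\sqrt{\nu_i}$ with means $\mu_i$.

For a low-rank set, scale so that $\varepsilon=1$. Then $\nu_i\le\mu_i\le1$ and $\sum_i\mu_i\le k$. We round $\mathbf D_\mu$ to a random projection, two eigenvalues at a time, in the manner of pipage rounding [17].

Consider a matrix $\mathbf D=\sum_id_i\mathbf u_i\mathbf u_i^H$, given together with an orthonormal eigenbasis, with $d_i\in[0,1]$ and $\operatorname{Tr}\mathbf D\le k$. Define

$$\Lambda(\mathbf D)=\operatorname{Tr}(\mathbf R\mathbf D\mathbf S\mathbf D)+\sum_id_i(1-d_i)(\mathbf u_i^H\mathbf R\mathbf u_i)(\mathbf u_i^H\mathbf S\mathbf u_i).$$

We claim that if some $d_i$ lies in $(0,1)$, there is a random $\mathbf D'$ of the same kind, with fewer eigenvalues in $(0,1)$, such that $\mathsf E\,\mathbf D'=\mathbf D$ and $\mathsf E\,\Lambda(\mathbf D')\ge\Lambda(\mathbf D)$. Starting from $\mathbf D_\mu$ with the standard basis, at most $L$ such steps lead to a projection $\mathbf K$ of rank at most $k$. It satisfies (11) because $\nu_i\le\mu_i$.

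If exactly one eigenvalue lies in $(0,1)$, round it to $0$ or $1$ while preserving its mean. The trace stays at most $k$, because $k$ is an integer, and the mean of $\Lambda$ is unchanged.

Otherwise, suppose $d_1,d_2\in(0,1)$. We modify only the block $\mathbf D_0=\operatorname{diag}(d_1,d_2)$ on the span of $\mathbf u_1,\mathbf u_2$, keeping its trace. Up to terms affine in this block, $\Lambda$ is the same functional formed with the $2\times2$ compressions of $\mathbf R$ and $\mathbf S$. We may thus work in dimension two. Since $\Lambda(\mathbf I-\mathbf D_0)-\Lambda(\mathbf D_0)$ is affine in $\mathbf D_0$, we may also assume $s=d_1+d_2\le1$. Put

$$a=d_1R_{11}S_{11}+d_2R_{22}S_{22},\qquad\chi=\operatorname{Re}(R_{12}S_{21}).$$

Then $\Lambda(\mathbf D_0)=a+2d_1d_2\chi$. For a unit vector $\mathbf u$,

$$\Lambda(s\mathbf u\mathbf u^H)=s(\mathbf u^H\mathbf R\mathbf u)(\mathbf u^H\mathbf S\mathbf u).$$

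We replace $\mathbf D_0$ by $s\mathbf u\mathbf u^H$ with a random $\mathbf u$.

If $\chi\le0$, let $\mathbf u=\mathbf u_i$ with probability $d_i/s$. The mean of $\Lambda$ is $a\ge\Lambda(\mathbf D_0)$.

If $\chi>0$, we use a decomposition known from quantum estimation [18], [19]. Let $\mathbf A$ be the Hermitian matrix with entries $A_{ij}=2\sqrt{d_id_j}\,R_{ij}/(d_i+d_j)$. It satisfies

$$\mathbf D_0\mathbf A+\mathbf A\mathbf D_0=2\mathbf D_0^{1/2}\mathbf R\mathbf D_0^{1/2}.$$

Let $\mathbf w_1,\mathbf w_2$ be orthonormal eigenvectors of $\mathbf A$ with eigenvalues $\lambda_1,\lambda_2$, and put $\mathbf x_l=\mathbf D_0^{1/2}\mathbf w_l$. Then $\sum_l\mathbf x_l\mathbf x_l^H=\mathbf D_0$ and $\mathbf x_l^H\mathbf R\mathbf x_l=\lambda_l\|\mathbf x_l\|^2$.

Let $\mathbf u=\mathbf x_l/\|\mathbf x_l\|$ with probability $\|\mathbf x_l\|^2/s$. The new block has mean $\mathbf D_0$, and the mean of $\Lambda$ is

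$$\sum_l\lambda_l\,\mathbf x_l^H\mathbf S\mathbf x_l=\operatorname{Tr}\big(\mathbf A\mathbf D_0^{1/2}\mathbf S\mathbf D_0^{1/2}\big)=a+\frac{4d_1d_2}{s}\chi\ \ge\ \Lambda(\mathbf D_0).$$

This proves the claim. ∎

### D. Proof of Theorem 4

*Step 1: The optimal equalizer.* The set $\mathcal E$ contains every rank-one matrix of norm at most $r$. Hence $\boldsymbol\Delta^H\mathbf q_j$ ranges over the whole ball of radius $r\|\mathbf q_j\|$. Strong duality for one quadratic constraint, as used in robust least squares [20], gives

$$\max_{\|\mathbf x\|\le\varrho}\|\mathbf a+\mathbf F^H\mathbf x\|^2=\inf_{\lambda>\|\mathbf F\|_2^2}\Big[\lambda\varrho^2+\mathbf a^H(\mathbf I-\mathbf F^H\mathbf F/\lambda)^{-1}\mathbf a\Big].$$

Apply this with $\mathbf a=\mathbf e_j-\mathbf F^H\hat{\mathbf H}^H\mathbf q_j$ and $\varrho=r\|\mathbf q_j\|$. For fixed $\lambda$, minimizing over $\mathbf q_j$ is a regularized least-squares problem. We obtain

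$$\min_{\mathbf q_j}\xi_j=\inf_{\lambda>\|\mathbf F\|_2^2}\big[(\mathbf I+\mathbf F^H\mathbf C_\lambda\mathbf F)^{-1}\big]_{jj},\qquad \mathbf C_\lambda=\frac{\hat{\mathbf H}^H\hat{\mathbf H}}{\sigma_n^2+\lambda r^2}-\frac{\mathbf I}{\lambda}. \tag{15}$$

The matrix being inverted is positive definite.

The $i$th eigenvalue of $\mathbf C_\lambda$ is $\gamma_i^2/(\sigma_n^2+\lambda r^2)-1/\lambda$, where $\gamma_i=0$ for $i>\min(M,N)$. If $\gamma_i>r>0$, it increases up to $\lambda=\sigma_n^2/(r(\gamma_i-r))$ and then decreases. Otherwise it increases for all $\lambda$. Its supremum over $\lambda>s$ is therefore $k_i(s)$. These suprema are nonnegative and nonincreasing in $i$.

*Step 2: A lower bound.* Scaling $\mathbf F$ up and $\mathbf G$ down does not increase any $\xi_j$, and a zero precoder is matched by $\mathbf G=\mathbf 0$. So we may assume $\|\mathbf F\|_F^2=P$. Then $s=\|\mathbf F\|_2^2\ge P/L$.

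Let $\mathbf C$ have the eigenvectors of $\hat{\mathbf H}^H\hat{\mathbf H}$ and the eigenvalues $k_i(s)$. Since $\mathbf C\succeq\mathbf C_\lambda$ for all $\lambda>s$, (15) gives

$$\xi_j\ge Z_{jj},\qquad \mathbf Z=(\mathbf I+\mathbf F^H\mathbf C\mathbf F)^{-1}. \tag{16}$$

Write $\sigma_i^2(\mathbf C^{1/2}\mathbf F)=p_ik_i(s)$, with $p_i=0$ if $k_i(s)=0$. The Gel'fand–Naimark inequality [15, Ch. III] states that, for every index set $I$,

$$\prod_{i\in I}\sigma_i(\mathbf X\mathbf Y)\le\prod_{i\in I}\sigma_i(\mathbf X)\prod_{l\le|I|}\sigma_l(\mathbf Y).$$

Thus $\mathbf p$ is weakly log-majorized, and hence weakly majorized, by the squared singular values of $\mathbf F$. In particular, $(s,\mathbf p)\in\mathcal P$.

The eigenvalues of $\mathbf Z$ are $z_1,\dots,z_L$. They majorize the diagonal of $\mathbf Z$, which in turn majorizes $\bar z\mathbf 1$. By (16), $f(\boldsymbol\xi)\ge f(\mathbf z)$ for Schur-concave $f$, and $f(\boldsymbol\xi)\ge f(\bar z\mathbf 1)$ for Schur-convex $f$.

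*Step 3: Achievability.* Let $(s,\mathbf p)\in\mathcal P$ and $\mathbf F'=\mathbf V_L\operatorname{diag}(\mathbf p)^{1/2}\boldsymbol\Omega$. Then $\|\mathbf F'\|_2^2\le s$.

If $\boldsymbol\Omega=\mathbf I$, the matrix in (15) is diagonal and each stream can use its own $\lambda>s$. This gives $\xi_j\le z_j$ and proves part 1.

Under the hypothesis of part 2, $sr(\gamma_i-r)\ge\sigma_n^2$ for all $i\le L$. So $\mathbf C_s$ and $\mathbf C$ agree on the range of $\mathbf V_L$. Letting $\lambda\downarrow s$ in (15) shows that $\mathbf F'$, with its optimal equalizer, achieves

$$\xi_j\le[\boldsymbol\Omega^H\operatorname{diag}(\mathbf z)\boldsymbol\Omega]_{jj}\qquad\text{for all }j.$$

Choosing $\boldsymbol\Omega$ so that this matrix equals $\mathbf Z$ matches the lower bound (16) in every stream. Choosing the unitary Fourier matrix makes every diagonal entry equal to $\bar z$. This proves part 2.
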